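\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cpp}{CP}

\begin{document}

\title{\textbf{The facet conditions of circulant families\\ for the clique partitioning polytope}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chorded cycle inequalities for the clique partitioning polytope are circulant, and a simple arithmetic condition is known to decide which of them induce facets. We determine all conditions that can arise when more chord lengths are allowed. Consider a family of valid circulant inequalities with finitely many fixed coefficients, in which the number of nodes, the chord lengths and the right-hand side are integer polynomials in a parameter $q\ge2$. We prove that a set of parameters is the set for which some such family induces facets if and only if it belongs to $\NP$ when written in unary. For polynomials of degree two, it is undecidable whether a family contains a facet. Both results also hold for the multicut polytope of the support graph. For that polytope, degree two is the exact threshold: the sets arising in degree one are precisely the eventually periodic ones, and they can be computed.
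\end{abstract}

\section{Introduction}
In the \emph{clique partitioning problem}, the nodes of a complete graph with real edge values are to be partitioned so that the total value of the edges inside the parts is as large as possible. Exact algorithms for this problem \cite{gw89} rely on valid inequalities for the \emph{clique partitioning polytope}, the convex hull of the feasible solutions \cite{gw90}. Much of our knowledge of this polytope has been gained in two steps. First, a parametric family of valid inequalities is written down. Second, one determines the parameters for which its members induce facets.

The $q$-chorded $k$-cycle inequalities
\begin{equation}\label{eq:chorded}
 \sum_{i\in\Z_k}\bigl(x_{\{i,i+1\}}-x_{\{i,i+q\}}\bigr)\le k-\lceil k/q\rceil ,\qquad 2\le q\le k/2,
\end{equation}
are a typical case. M\"uller and Schulz \cite{ms02} proved them valid. Irmai, Naumann and Andres \cite{ina24} proved that they induce facets exactly when $k\equiv1 \pmod q$, except if $k=3q+1$ with $q\ge5$ odd. These inequalities are \emph{circulant}: the coefficient of an edge depends only on the difference of its ends in $\Z_k$. One may hope that this symmetry forces a condition of the same kind for every circulant family, and that a general method produces it.

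In this article, we determine exactly which conditions are possible. We consider families of valid circulant inequalities with finitely many fixed coefficients, whose remaining data are integer polynomials in a parameter $q$. The \emph{spectrum} of such a family is the set of all $q$ for which it induces a facet. Our main result is that the spectra are precisely the sets that belong to $\NP$ in unary notation (Theorem~\ref{thm:main}). The coefficients $\pm1,\pm2$ and the right-hand side $k-1$ suffice, while the number of chord lengths depends on the set. For example, there is a family whose $q$-th member induces a facet if and only if a projective plane of order $q$ exists.

We also study where general methods stop working. For polynomials of degree two, no algorithm decides whether some member of a given family induces a facet, or whether all members do (Theorem~\ref{thm:undecidable}). Validity is guaranteed throughout, so the difficulty lies entirely in the second of the two steps above. Both theorems remain true if the polytope is projected onto the edges that occur in the inequality. For this projection we settle degree one as well: the spectra are precisely the eventually periodic sets, and an algorithm finds the facet condition of every family (Theorem~\ref{thm:linear}).

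\section{Related Work}
Gr\"otschel and Wakabayashi \cite{gw90} gave the first parametric families of facets of the clique partitioning polytope. Further families appear in \cite{dgl92,cr93,ors01}, and facets are known to remain facets when nodes are added \cite{bors99}. The facet condition for \eqref{eq:chorded} was obtained for $q=2$ in \cite{gw90}, for $q=(k-1)/2$ in \cite{adil23}, and in general in \cite{ina24}, which is our starting point. Circulant facets are also known for the cut polytope \cite{pt92} and the traveling salesman polytope \cite{gw23}. These articles treat particular families. We are not aware of an earlier description of the facet conditions that circulant families can have.

The complexity of recognizing a single facet is studied in \cite{py84,pw88}. There, the instance of a hard problem is written into the coefficients of an inequality. Similarly, Codenotti, Gerace and Vigna \cite{cgv98} write an arbitrary graph into the chord lengths of a circulant graph. We use their device of representing edges by differences of independent group elements. In our setting, however, the pattern of coefficients is fixed and only one integer varies.

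The closest results in spirit concern translation-invariant systems. Optimizing such systems in two dimensions is $\NEXP$-hard on finite grids \cite{gi13} and undecidable on the infinite grid \cite{wn18}. Jeandel and Vanier \cite{jv15} prove that the sets of periods of multidimensional shifts of finite type are the unary $\NP$ sets. By a theorem of Jones and Selman \cite{js74}, these are also the spectra of first-order sentences, which explains our terminology. Theorem~\ref{thm:main} is a polyhedral counterpart of these two characterizations.

Our encoding of computations by local rules is the standard tableau \cite{cook71}. The new step is to turn such rules into an inequality that has a single orbit of nodes, is always valid, and induces a facet exactly when the rules have a solution. This inequality combines the $2$-chorded odd cycle inequalities \cite{gw90} with the odd set inequalities of factor-critical graphs \cite{pe74}.

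\section{Preliminaries}
Let $V$ be a set of $k$ nodes. For a partition $\Pi$ of $V$, define $x^\Pi\in\{0,1\}^{\binom V2}$ by $x^\Pi_{\{u,v\}}=1$ if and only if $u$ and $v$ lie in the same part. The convex hull of these vectors is the clique partitioning polytope $\cpp_k$. For a vector $w$ indexed by $\binom V2$ and a set $S\subseteq V$, let $w(S)$ be the sum of $w$ over all pairs in $S$. Thus $w^\top x^\Pi=\sum_{S\in\Pi}w(S)$.

The \emph{support polytope} of an inequality is the projection of $\cpp_k$ onto the edges with nonzero coefficient. Up to the substitution $x\mapsto 1-x$, it is the multicut polytope of the graph formed by these edges \cite{cr93}. Both polytopes contain the origin and all unit vectors. A \emph{root} of a valid inequality is a vertex that satisfies it at equality.

\begin{lemma}\label{lem:span}
A valid inequality $w^\top x\le\beta$ with at least two nonzero coefficients induces a facet of $\cpp_k$, or of its support polytope, if and only if its roots span the respective ambient space linearly.
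\end{lemma}
\begin{proof}
Validity gives $\beta\ge0$. If $\beta>0$, the hyperplane misses the origin, so affine and linear independence of roots coincide. If $\beta=0$, then $w\le0$ and all roots vanish on at least two coordinates, so neither property holds.
\end{proof}

We use two known facts about matchings.

\begin{lemma}[{\cite[Theorem 5.5.24]{lp86}, \cite[Theorem 1.4]{zs16}}]\label{lem:critical}
Let $G$ be a connected vertex-transitive graph of odd order. Deleting any one node leaves a graph with a perfect matching. If $G$ has at least five nodes and is not a cycle, the same holds for deleting any three nodes.
\end{lemma}

A set $Q$ of positive integers is in \emph{unary $\NP$} if $\{1^q\mid q\in Q\}\in\NP$, that is, if membership has certificates that can be checked in time polynomial in $q$. See \cite{ab09} for background on complexity.

\section{Circulant families}
In this section, we define circulant families and characterize their spectra. We first construct an inequality that induces a facet exactly when a certain cycle exists in a cyclic group. We then let such cycles spell out words, and let words record computations.

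\begin{definition}\label{def:family}
A \emph{circulant family} consists of nonzero integers $w_1,\dots,w_r$, where $r\ge1$, and polynomials $k,\beta,\ell_1,\dots,\ell_r\in\Z[q]$, where $k$ is not constant. For every integer $q\ge2$, we require that $k(q)>0$, that the $2r$ residues $\pm\ell_j(q)$ modulo $k(q)$ are distinct, and that
\begin{equation}\label{eq:family}
 \sum_{j=1}^r w_j\sum_{i\in\Z_{k(q)}}x_{\{i,\,i+\ell_j(q)\}}\le\beta(q)
\end{equation}
is valid for $\cpp_{k(q)}$. The \emph{degree} of the family is the largest degree of its polynomials. Its \emph{spectrum} is the set of all $q\ge2$ for which \eqref{eq:family} induces a facet of $\cpp_{k(q)}$. Its \emph{sparse spectrum} is the set of all $q\ge2$ for which \eqref{eq:family} induces a facet of its support polytope.
\end{definition}

For example, \eqref{eq:chorded} with $k=3q+1$ is a family of degree one. By \cite{ina24}, its spectrum consists of $3$ and the even numbers. With $k=q^2+1$, we get a family of degree two whose spectrum contains every $q\ge2$.

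For a subset $T$ of an abelian group, a \emph{$T$-pair} is a pair $\{u,v\}$ with $u-v\in T\cup-T$. We write $N_T(S)$ for the number of $T$-pairs in a set $S$, and we abbreviate $\{z\}$ to $z$.

\begin{definition}
A \emph{step system} consists of a cyclic group $\Gamma$ of odd order, a set $B\subseteq\Gamma$ of \emph{steps}, a set $D=-D\subseteq\Gamma$ and an element $z\in\Gamma$ such that
\begin{enumerate}[label=(S\arabic*),nosep]
\item\label{s1} the sets $\{0\}$, $B$, $-B$, $D$, $\{z\}$, $\{-z\}$ are pairwise disjoint,
\item\label{s2} the differences $b-b'$ of distinct steps are pairwise distinct and lie in $D$,
\item\label{s3} $D$ contains a generator of $\Gamma$, and
\item\label{s4} there is a step $h$ such that no sum $h+b$ with $b\in B$ lies in one of the sets in \ref{s1}.
\end{enumerate}
A \emph{free cycle} is a cyclic sequence of distinct elements of $\Gamma$, each obtained from its predecessor by adding a step, that contains no $D$-pair. The step system is \emph{guarded} if every free cycle of odd length contains a $z$-pair.
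\end{definition}

We associate an inequality with each step system. Let $\delta_1=\dots=\delta_4=0$, and let $\delta_5,\dots,\delta_J$ contain one element of each pair $\pm\delta$ in $D$. Choose distinct primes $p_1,\dots,p_J\ge5$ that do not divide $|\Gamma|$. Put
\[
 K=\Z_{p_1}\times\dots\times\Z_{p_J},\qquad \Lambda=\Gamma\times K,\qquad k=|\Lambda| .
\]
Then $\Lambda$ is cyclic and $k$ is odd. We regard $\Gamma$ and $K$ as subgroups of $\Lambda$, and take $\Lambda$ as the node set. With $e_1,\dots,e_J$ the unit vectors of $K$, define
\[
 A=\{\pm e_j,\ \pm(e_j+\delta_j)\mid 1\le j\le J\},\qquad X=(A+A)\setminus\{0\},\qquad Y=A+(B\cup-B).
\]
A sum of two elements of $A$ lies in $\Gamma$ only if it is $0$ or $\pm\delta_j$, so $X\cap\Gamma=D$.

The sets $\{0\}$, $A$, $X$, $Y$, $B\cup-B$ and $\{\pm z\}$ are pairwise disjoint. Indeed, elements of $A\cup Y$ have $K$-component $\pm e_j$. No element of $\Gamma\cup X$ does, because $p_j\ge5$. An element of $A\cap Y$ would exhibit a step as an element of $X\cap\Gamma=D$. This and the remaining cases are excluded by \ref{s1}. For $\theta\ge0$ and $d\in\Lambda\setminus\{0\}$, we may therefore define
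\[
 w_\theta(d)=\begin{cases}
 \phantom{-}2& d\in A,\\ -2& d\in X,\\ \phantom{-}1& d\in B\cup-B,\\ -1& d\in Y,\\ -\theta& d=\pm z,\\ \phantom{-}0&\text{otherwise.}\end{cases}
\]
We give the edge $\{u,v\}$ the coefficient $w_\theta(u-v)$, and we write $w=w_1$ until the end of the proof of Proposition~\ref{prop:facet}.

\begin{lemma}\label{lem:valid}
If $\theta N_z(C)\ge1$ for every odd free cycle $C$, then $w_\theta^\top x\le k-1$ is valid for $\cpp_k$.
\end{lemma}
\begin{proof}
Let $f(S)=|S|-w_\theta(S)$. We show by induction on $|S|$ that $f(S)\ge0$, and that $f(S)\ge1$ if $|S|$ is odd. This suffices because every partition of $\Lambda$ has an odd part.

Suppose that $S$ contains an $A$-pair $\{v,v'\}$, and let $u$ be any other node. If $u-v\in A$, then $u-v'\in X$. If $u-v\in B\cup-B$, then $u-v'\in Y$. The same holds with $v$ and $v'$ exchanged. Hence $w_\theta(u-v)+w_\theta(u-v')\le0$. It follows that $f(S)\ge f(S\setminus\{v,v'\})$, and the induction hypothesis applies.

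Now suppose that $S$ contains no $A$-pair. Since $D\subseteq X$,
\begin{equation}\label{eq:f}
 f(S)\ge |S|-N_B(S)+2N_D(S)+\theta N_z(S).
\end{equation}
Consider the digraph on $S$ with arcs $v\to v+b$ for $b\in B$, and let $d_v$ be the out-degree of $v$. By \ref{s2}, two out-neighbors of $v$ form a $D$-pair, and this pair determines $v$. Thus
\[
 N_B(S)-N_D(S)\le\sum_{v\in S}\Bigl(d_v-\tbinom{d_v}{2}\Bigr)\le|S| .
\]
So $f(S)\ge N_D(S)$, and we are done unless $N_D(S)=0$. In that case, \ref{s2} shows that all in-degrees and out-degrees are at most one. The components of the digraph are then directed cycles and directed paths, including single nodes. By \eqref{eq:f}, $f(S)$ is at least the number of paths plus $\theta N_z(S)$. If $|S|$ is odd and there is no path, some component is a translate of an odd free cycle, and so $\theta N_z(S)\ge1$.
\end{proof}

Let $G$ be the graph on $\Lambda$ whose edges are the $A$-pairs. The next lemma is proved in Appendix~\ref{app:matching}.

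\begin{lemma}\label{lem:matching}
If $C\subseteq\Gamma$ has odd size and contains no $D$-pair, then $G-C$ has a perfect matching.
\end{lemma}

\begin{proposition}\label{prop:facet}
For a guarded step system, $w^\top x\le k-1$ is valid for $\cpp_k$. It induces a facet of $\cpp_k$ if and only if some odd free cycle contains exactly one $z$-pair. The same equivalence holds for its support polytope.
\end{proposition}
\begin{proof}
Validity is Lemma~\ref{lem:valid} with $\theta=1$.

\textbf{Necessity.}
If no odd free cycle contains exactly one $z$-pair, then each contains at least two. Lemma~\ref{lem:valid} with $\theta=\frac12$ gives
\[
 w^\top x+\tfrac12\sum_{v\in\Lambda}x_{\{v,v+z\}}\le k-1\qquad\text{for all }x\in\cpp_k .
\]
Hence every root vanishes on all $z$-pairs. These pairs belong to the support, so by Lemma~\ref{lem:span} the inequality induces a facet of neither polytope.

\textbf{Sufficiency.}
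Let $C$ be an odd free cycle with $N_z(C)=1$. By \ref{s2}, its only $B$-pairs are its $|C|$ consecutive pairs. As $C\subseteq\Gamma$, it contains no $A$-pair, $X$-pair or $Y$-pair. Therefore $w(C)=|C|-1$.

Let $c$ be a vector indexed by $\binom\Lambda2$ with $c^\top x=0$ for all roots $x$. We show that $c=0$. Then the roots span the whole space, their projections do as well, and Lemma~\ref{lem:span} gives both claims.

The graph $G$ is vertex-transitive, has odd order and degree at least eight, and is connected by \ref{s3}. By Lemmas~\ref{lem:critical} and~\ref{lem:matching}, $G-S$ has a perfect matching whenever $S$ has three elements or is a translate of $C$.

\textbf{Coefficients of $A$-pairs.}
A matching of $G$ that misses exactly one node defines a root. Given edges $\{v,v'\}$ and $\{v,v''\}$ of $G$, extend each by the same perfect matching of $G-\{v,v',v''\}$. Comparing the two roots shows that $c$ agrees on the two edges. So $c$ is constant on the edges of $G$, and the constant is zero because $c^\top x=0$ for these roots.

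If $w(S)=|S|-1$, then $S$ and a perfect matching of $G-S$ together define a root. Consequently,
\begin{equation}\label{eq:sets}
 c(S)=0\quad\text{if $|S|=3$ and $w(S)=2$, or if $S$ is a translate of $C$.}
\end{equation}
In particular, for an $A$-pair $\{v,v'\}$ and a third node $u$,
\begin{equation}\label{eq:triple}
 w(v-u)+w(v'-u)=0\quad\Longrightarrow\quad c_{\{u,v\}}+c_{\{u,v'\}}=0 .
\end{equation}

\textbf{Coefficients of $X$-pairs.}
An $X$-pair has the form $\{u,u+a+a'\}$ with $a,a'\in A$. Applying \eqref{eq:triple} with $v=u+a$ and $v'=v+a'$ shows that $c$ vanishes on it.

\textbf{Coefficients outside the support.}
Let $d\ne0$ with $w(d)=0$. We claim that there is $j\le4$ such that every element $d+te_j$ with $t\in\Z_{p_j}$ is nonzero and has $w(d+te_j)=0$.

Elements on which $w$ is nonzero have at most two nonzero coordinates in $K$. So if the first four $K$-coordinates of $d$ are all nonzero, we can take $j=1$. Otherwise, choose $j\le4$ such that the $j$-th coordinate of $d$ is zero, and let $t\ne0$. Then $d+te_j\notin\Gamma$. If $w(d+te_j)\ne0$, then $d+te_j$ is a sum of one or two elements of $A\cup B\cup-B$. As $\delta_j=0$, the only possible summands with nonzero $j$-th coordinate are $\pm e_j$, and at least one of them occurs. Setting this coordinate to zero gives $d\in\{0\}\cup A\cup B\cup-B$, a contradiction. This proves the claim.

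By \eqref{eq:triple}, the value $c_{\{u,u+d+te_j\}}$ is negated whenever $t$ increases by one. Since $p_j$ is odd, $c_{\{u,u+d\}}=0$ for all $u$.

\textbf{Coefficients of $B$-pairs and $Y$-pairs.}
Let $b\in B$. By \ref{s4}, $w(b+h)=0$. Hence \eqref{eq:sets} applies to $\{v,v+b,v+b+h\}$ and yields
\[
 c_{\{v,v+b\}}+c_{\{v+b,v+b+h\}}=0 .
\]
Take $b=h$ first. Since $h$ has odd order, $c$ vanishes on all $h$-pairs. The same equation then shows that $c$ vanishes on all $B$-pairs. By \eqref{eq:triple}, it vanishes on all $Y$-pairs.

\textbf{Coefficients of $z$-pairs.}
Every $z$-pair is the only $z$-pair of some translate of $C$. All other coefficients are already known to vanish, so \eqref{eq:sets} completes the proof.
\end{proof}

The next two lemmas describe what free cycles can express.

\begin{definition}
A \emph{rule system} consists of a finite alphabet $\Sigma$ with a distinguished letter $\#$, the \emph{marker}, and finitely many \emph{rules} $(\sigma,\tau,\ell)\in\Sigma\times\Sigma\times\Z$. We call $\ell$ the \emph{offset} of the rule. A word $s\in\Sigma^{\Z_n}$ is \emph{legal} if there are no rule $(\sigma,\tau,\ell)$ and position $i$ with $s_i=\sigma$ and $s_{i+\ell}=\tau$. A \emph{solution of length $n$} is a legal word in which the marker occurs exactly once.
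\end{definition}

\begin{lemma}\label{lem:rules}
Let $t_1,\dots,t_d\in\Z[q]$, where $t_1=1$, $t_d$ is not constant, and $t_{j+1}(q)\ge20\,t_j(q)$ for all $j<d$ and $q\ge2$. Consider a rule system whose offsets have the form $\sum_j\alpha_jt_j(q)$ with $\alpha_j\in\{0,1,2,3\}$. One can compute a positive integer $M$ and a circulant family of degree $\deg t_d$, with coefficients in $\{\pm1,\pm2\}$ and $\beta=k-1$, whose spectrum and sparse spectrum both equal
\[
 \{q\ge2\mid\text{the rule system has a solution of length }20Mt_d(q)+1\}.
\]
\end{lemma}

Let $\Delta$ be a finite alphabet that contains the symbols $\vert,\triangleright,\bullet,0,1$. Let $\varphi\colon\Delta^3\to\Delta$ and $F\subseteq\Delta$. For integers $U\ge1$ and $W\ge U+3$ and a string $y\in\{0,1\}^{W-U-2}$, define a sequence $(a_i)$ by
\begin{equation}\label{eq:tableau}
 a_1\cdots a_{W+1}=\vert\,{\triangleright}\,{\bullet}^{U}\,y\,\vert\ ,\qquad a_{i+W+1}=\varphi(a_i,a_{i+1},a_{i+2})\quad(i\ge1).
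\end{equation}
We call $(U,W)$ \emph{accepted} if $a_{W^2+2}\in F$ for some $y$.

\begin{lemma}\label{lem:tableau}
From $(\Delta,\varphi,F)$ one can compute a rule system whose offsets are among the expressions $1$, $2$, $3$, $U+2$, $U+3$, $W$, $W+1$, $W+2$, $W^2+2$, with the following property. For all $U\ge1$, $W\ge U+3$ and $n>W^2+2$, it has a solution of length $n$ if and only if $(U,W)$ is accepted.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:rules} and~\ref{app:tableau}. We can now prove the main result.

\begin{theorem}\label{thm:main}
A set $Q\subseteq\{2,3,\dots\}$ is the spectrum of a circulant family if and only if $Q$ is in unary $\NP$. The same holds for sparse spectra. The family can be chosen with coefficients in $\{\pm1,\pm2\}$ and right-hand side $k-1$.
\end{theorem}
\begin{proof}
\textbf{Necessity.}
By Lemma~\ref{lem:span}, membership of $q$ is certified by a list of partitions whose vectors, or their projections, are roots and form a basis. The list can be checked in time polynomial in $q$.

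\textbf{Sufficiency.}
Put $U=q+20$. As $Q$ is in unary $\NP$, there is a deterministic one-tape Turing machine with the following properties. It starts on the blank first cell of its tape, which is followed by $\bullet^U$ and an infinite binary string. It never moves to the left of the first cell. It stops within a number of steps polynomial in $q$, and it accepts for some binary string if and only if $q\in Q$. It accepts by returning to the first cell, blanking it and entering a final state, after which nothing changes. Choose $W\in\Z[q]$ such that, for all $q\ge2$, we have $W\ge20U$ and the running time is at most $W-2$.

Write a configuration as the delimiter $\vert$ followed by the first $W-1$ cells, with the state attached to the scanned cell. Let $\triangleright$ and $\acc$ denote the blank cell with the initial and the accepting state attached. The new content of a cell is a function $\varphi$ of the old contents of this cell and its two neighbors. We set $\varphi(\cdot,\vert,\cdot)=\vert$, so a head that moves onto a delimiter disappears. Then \eqref{eq:tableau} is the concatenation of the successive configurations. In particular, $a_{W^2+2}=\acc$ if and only if the machine accepts within $W$ steps and $W-1$ cells.

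With $F=\{\acc\}$, the pair $(U,W)$ is therefore accepted if and only if $q\in Q$. Apply Lemma~\ref{lem:tableau}, and then Lemma~\ref{lem:rules} with $(t_1,\dots,t_4)=(1,U,W,W^2)$.
\end{proof}

\begin{corollary}\label{cor:examples}
\begin{enumerate}[label=(\alph*),nosep]
\item The set of primes and the set of orders of finite projective planes are spectra of circulant families.
\item There is a circulant family for which it is $\NEXP$-complete to decide, given $q$ in binary, whether \eqref{eq:family} induces a facet. No algorithm decides this in time polynomial in $\log q$.
\end{enumerate}
\end{corollary}
\begin{proof}
The sets in (a) are in unary $\NP$. A set is in unary $\NP$ if and only if its binary encoding is accepted in nondeterministic time $2^{O(\lambda)}$ on inputs of length $\lambda$. By padding, some such set is $\NEXP$-complete. Finally, $\mathsf P\ne\NEXP$ by the time hierarchy theorem.
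\end{proof}

Part (b) needs no complexity assumption. It excludes every facet condition that is a Boolean combination of congruences and inequalities between fixed polynomials in $q$. The next theorem shows that degree two already rules out a general method.

\begin{theorem}\label{thm:undecidable}
No algorithm decides, given a circulant family of degree two, whether its spectrum is empty. No algorithm decides whether its spectrum contains every $q\ge2$. Both statements also hold for sparse spectra, and for families with coefficients in $\{\pm1,\pm2\}$ and right-hand side $k-1$.
\end{theorem}
\begin{proof}
Given a Turing machine $\mathcal M$, build a one-tape machine that treats $\bullet,0,1$ as blanks, simulates $\mathcal M$ on the empty input, and accepts as above if $\mathcal M$ halts. Define $\varphi$ from it as before, and put $U=q+20$ and $W=20U$. If $\mathcal M$ halts, then $a_{W^2+2}=\acc$ for all large $q$ and all $y$. Otherwise this never happens.

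Lemmas~\ref{lem:tableau} and~\ref{lem:rules} compute a family of degree $\deg W^2=2$. For $F=\{\acc\}$, its spectrum is empty if and only if $\mathcal M$ does not halt. For $F=\Delta\setminus\{\acc\}$, its spectrum contains every $q\ge2$ if and only if $\mathcal M$ does not halt. In both cases the sparse spectrum equals the spectrum.
\end{proof}

We turn to families of degree one, so that $k=mq+m_0$ with $m\ge1$. After a shift of the parameter, which discards finitely many members, we may assume $m_0\ge0$. For $0\le i<q$, let \emph{column $i$} consist of the nodes $i,i+q,\dots,i+(m-1)q$, and add the remaining $m_0$ nodes to the last column. We encode a vertex $x$ of the support polytope by a word of length $q$. Its $i$-th letter lists the values $x_{\{v,v+\ell_j\}}$ for all $v$ in column $i$ and all $j$. The alphabet does not depend on $q$. The following lemma is proved in Appendix~\ref{app:schemes}.

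\begin{lemma}\label{lem:schemes}
For a family of degree one with $m_0\ge0$, one can compute positive integers $P$, $q_1$ and finitely many \emph{schemes}
\[
 \{\,y_0\,\gamma_1^{\,s}\,y_1\,\gamma_2^{\,t}\,y_2\mid s,t\ge0\,\},
\]
where the $y_i$ are words and the $\gamma_i$ are words of length $P$, with the following property. For $q\ge q_1$, the words of length $q$ in these schemes encode roots in the support polytope, and their linear span contains all such roots.
\end{lemma}

\begin{theorem}\label{thm:linear}
A set $Q\subseteq\{2,3,\dots\}$ is the sparse spectrum of a circulant family of degree one if and only if $Q$ is eventually periodic. A period, a threshold and the members of $Q$ can be computed from the family.
\end{theorem}
\begin{proof}
\textbf{Necessity.}
Any single $q$ can be tested directly. It thus suffices to treat all large $q$ in a fixed residue class modulo $P$, where ``large'' always refers to a computable bound. We retain the schemes whose words have lengths in this class. In each of them, the words of length $q$ are those with $s+t=T$, where $T=(q-|y_0y_1y_2|)/P\ge1$.

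For $\zeta\in\C$ with $\zeta^k=1$, let
\[
 \hat x(\zeta)=\Bigl(\sum_{v\in\Z_k}\zeta^vx_{\{v,v+\ell_j\}}\Bigr)_{j=1}^r\in\C^r .
\]
The complex span of the roots is invariant under rotation. It is therefore the direct sum of its projections onto the eigenspaces of the rotation. By Lemmas~\ref{lem:span} and~\ref{lem:schemes}, $q\in Q$ if and only if, for every such $\zeta$, the vectors $\hat x(\zeta)$ of the words of length $q$ in the schemes span $\C^r$. Put $\eta=\zeta^q$. A letter $\sigma$ at position $i$ contributes $\zeta^ig_\sigma(\zeta,\eta)$ to $\hat x(\zeta)$, where $g_\sigma$ is a vector of polynomials that does not depend on $i$ or $q$.

First, let $\zeta^P=1$. There are finitely many such $\zeta$. For each, both $\eta$ and $\zeta^k$ are constant on our residue class. On a scheme, $\hat x(\zeta)=f_0+sf_1+tf_2$ with constant vectors $f_i$. For $s+t=T$, these vectors have the same span as $f_0+Tf_2$ and $f_1-f_2$. We must thus test whether a matrix with entries affine in $q$ has rank $r$. Its minors are polynomials in $q$ with algebraic coefficients, so the answer is the same for all large $q$.

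Next, let $\zeta^P\ne1$. Summing geometric series and using $\zeta^{(s+t)P}=\eta\,\zeta^{-|y_0y_1y_2|}$, we obtain on each scheme
\[
 (1-\zeta^P)\,\hat x(\zeta)=f(\zeta,\eta)+\zeta^{sP}f'(\zeta,\eta),
\]
where $f$ and $f'$ are fixed vectors of Laurent polynomials. Since $s$ takes the values $0$ and $1$, the span equals that of $f(\zeta,\eta)$ and $f'(\zeta,\eta)$. Collect these vectors, for all schemes, in a matrix $\Phi(\zeta,\eta)$. Call a point $(\zeta,\eta)$ with nonzero coordinates on the curve $\eta^m\zeta^{m_0}=1$ \emph{bad} if $\Phi$ has rank less than $r$ there.

Let $g=\gcd(m,m_0)$. The curve has $g$ components $\eta^{m/g}\zeta^{m_0/g}=\omega$, where $\omega^g=1$. Each has a parametrization $\xi\mapsto(\zeta_0\xi^{m/g},\eta_0\xi^{-m_0/g})$ with roots of unity $\zeta_0,\eta_0$. The minors of $\Phi$ become Laurent polynomials in $\xi$. So a component either is entirely bad or has finitely many bad points, which can be computed.

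The point $(\zeta,\zeta^q)$ with $\zeta^k=1$ lies on the component with $\omega=\zeta^{k/g}$. Every component thus contains $k/g$ such points, and for large $q$ one of them has $\zeta^P\ne1$. If some component is entirely bad, no large $q$ in our class belongs to $Q$. Otherwise, the span condition fails for some $\zeta$ with $\zeta^P\ne1$ exactly when one of the finitely many bad points satisfies $\zeta^P\ne1$ and $\zeta^q=\eta$. On the curve, the last equation implies $\zeta^k=1$. It can therefore hold only if $\zeta$ is a root of unity, and then it is a periodic condition on $q$. All these steps are effective.

\textbf{Sufficiency.}
Put $U=q+20$. As $Q$ is eventually periodic, there are a finite set $\Omega$, a map $\psi\colon\Omega\to\Omega$, an element $o_1\in\Omega$ and a set $F\subseteq\Omega$ such that $q\in Q$ if and only if $\psi^{U-1}(o_1)\in F$. Take the alphabet $\Omega\cup\{\#\}$. Require that $\sigma\in\Omega$ be followed by $\psi(\sigma)$ or $\#$, that $\#$ be followed by $o_1$, and that the letter at offset $U$ from $\#$ lie in $F$. A solution of length $n>U$ exists if and only if $q\in Q$. Apply Lemma~\ref{lem:rules} with $(t_1,t_2)=(1,U)$.
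\end{proof}

\begin{remark}
Theorem~\ref{thm:main} extends to families with several parameters. For instance, $\pi(q,q')=(q+q')^2+q$ is injective on pairs of positive integers. If a set $Q$ of pairs is in $\NP$ in unary notation, so is $\pi(Q)$. Substituting $\pi$ into a family with spectrum $\pi(Q)$ gives a two-parameter family that induces facets exactly on $Q$.
\end{remark}

\begin{remark}
There is a family of degree two all of whose members induce facets, although Peano arithmetic does not prove this. Otherwise, a search for proofs, combined with the reduction for Theorem~\ref{thm:undecidable}, would enumerate the machines that do not halt. The argument applies to every sound, recursively axiomatized theory of arithmetic.
\end{remark}

\section{Conclusion}
The facet conditions of polynomially parametrized families of valid circulant inequalities are exactly the unary $\NP$ conditions. An arithmetic criterion like the one for chorded cycles is thus not a consequence of symmetry, and already in degree two no algorithm can tell whether a family contains a facet. For support polytopes, degree one is fully understood and decidable.

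Two questions remain open. For $\cpp_k$ itself, our construction realizes every eventually periodic set in degree one, but we have not shown that no other set occurs. The obstacle is the growing number of chord lengths with coefficient zero. Moreover, our families use many chord lengths, and we do not know how few suffice for a spectrum that is not eventually periodic.

\begin{thebibliography}{99}\small
\bibitem{adil23} B.~Andres, S.~Di Gregorio, J.~Irmai, and J.-H. Lange. A polyhedral study of lifted multicuts. \emph{Discrete Optim.}, 47:100757, 2023.
\bibitem{ab09} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{bors99} H.-J. Bandelt, M.~Oosten, J.~Rutten, and F.~Spieksma. Lifting theorems and facet characterization for a class of clique partitioning inequalities. \emph{Oper. Res. Lett.}, 24:235--243, 1999.
\bibitem{buchi60} J.~R. B\"uchi. Weak second-order arithmetic and finite automata. \emph{Z. Math. Logik Grundlagen Math.}, 6:66--92, 1960.
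\bibitem{cr93} S.~Chopra and M.~R. Rao. The partition problem. \emph{Math. Program.}, 59:87--115, 1993.
\bibitem{cgv98} B.~Codenotti, I.~Gerace, and S.~Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. \emph{Linear Algebra Appl.}, 285:123--142, 1998.
\bibitem{cook71} S.~A. Cook. The complexity of theorem-proving procedures. In \emph{STOC}, pages 151--158, 1971.
\bibitem{dgl92} M.~Deza, M.~Gr\"otschel, and M.~Laurent. Clique-web facets for multicut polytopes. \emph{Math. Oper. Res.}, 17:981--1000, 1992.
\bibitem{gi13} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{Theory Comput.}, 9:31--116, 2013.
\bibitem{gw89} M.~Gr\"otschel and Y.~Wakabayashi. A cutting plane algorithm for a clustering problem. \emph{Math. Program.}, 45:59--96, 1989.
\bibitem{gw90} M.~Gr\"otschel and Y.~Wakabayashi. Facets of the clique partitioning polytope. \emph{Math. Program.}, 47:367--387, 1990.
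\bibitem{gw23} S.~C. Gutekunst and D.~P. Williamson. The circlet inequalities: A new, circulant-based, facet-defining inequality for the TSP. \emph{Math. Oper. Res.}, 48:393--418, 2023.
\bibitem{ina24} J.~Irmai, L.~F. Naumann, and B.~Andres. Chorded cycle facets of the clique partitioning polytope. arXiv:2411.03407, 2024.
\bibitem{jv15} E.~Jeandel and P.~Vanier. Characterizations of periods of multi-dimensional shifts. \emph{Ergodic Theory Dynam. Systems}, 35:431--460, 2015. arXiv:1303.2462.
\bibitem{js74} N.~D. Jones and A.~L. Selman. Turing machines and the spectra of first-order formulas. \emph{J. Symbolic Logic}, 39:139--150, 1974.
\bibitem{lp86} L.~Lov\'asz and M.~D. Plummer. \emph{Matching Theory}. North-Holland, 1986.
\bibitem{ms02} R.~M\"uller and A.~S. Schulz. Transitive packing: A unifying concept in combinatorial optimization. \emph{SIAM J. Optim.}, 13:335--367, 2002.
\bibitem{ors01} M.~Oosten, J.~Rutten, and F.~Spieksma. The clique partitioning problem: Facets and patching facets. \emph{Networks}, 38:209--226, 2001.
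\bibitem{pw88} C.~H. Papadimitriou and D.~Wolfe. The complexity of facets resolved. \emph{J. Comput. System Sci.}, 37:2--13, 1988.
\bibitem{py84} C.~H. Papadimitriou and M.~Yannakakis. The complexity of facets (and some facets of complexity). \emph{J. Comput. System Sci.}, 28:244--259, 1984.
\bibitem{pt92} S.~Poljak and D.~Turz\'ik. Max-cut in circulant graphs. \emph{Discrete Math.}, 108:379--392, 1992.
\bibitem{pe74} W.~Pulleyblank and J.~Edmonds. Facets of 1-matching polyhedra. In \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, pages 214--242. Springer, 1974.
\bibitem{wn18} Z.~Wang and M.~Navascu\'es. Two-dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems. \emph{Proc. R. Soc. A}, 474, 2018. arXiv:1703.05640.
\bibitem{zs16} H.~Zhang and W.~Sun. 3-Factor-criticality of vertex-transitive graphs. \emph{J. Graph Theory}, 81:262--271, 2016. arXiv:1212.3940.
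\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:matching}}\label{app:matching}
For $v\in\Gamma$, call $v+K$ the \emph{fiber} over $v$. It induces a connected vertex-transitive subgraph of $G$ of odd order. By Lemma~\ref{lem:critical}, a fiber with any one node deleted has a perfect matching. For each $v\in C$, choose a perfect matching of $(v+K)\setminus\{v\}$.

Let $g\in D$ generate $\Gamma$, and let $a\in A$ have $\Gamma$-component $g$. Order $\Gamma$ as $0,g,2g,\dots$. No two consecutive elements lie in $C$, and $|\Gamma\setminus C|$ is even. Pair up the elements of $\Gamma\setminus C$ in this order. Each pair has the form $\{v,v+g\}$, or $\{v-g,v+g\}$ with $v\in C$. In the first case, add the edge $\{v,v+a\}$ to the matching. In the second case, replace one matching edge $\{y,y'\}$ in the fiber over $v$ by $\{y-a,y\}$ and $\{y',y'+a\}$.

Now exactly one node is covered in each fiber over $\Gamma\setminus C$. Complete the matching inside these fibers. \qed

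\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}
We first fix integer offsets and an odd length $n$, and construct a step system. The dependence on $q$ is treated at the end.

\textbf{Construction.}
Let $H$ be the digraph that consists of one directed cycle for each letter $\sigma\in\Sigma$, called its \emph{petal}. The petals share one node $o$ and are otherwise disjoint. The petal of $\#$ has length seven, and all others have length six. The nodes of the petal of $\sigma$ are $o,\sigma^1,\sigma^2,\dots$ in this order.

Choose distinct primes $p_\rho\ge7$ for $\rho\in V(H)\cup\{*\}$, and assume that none divides $n$. The group $\Gamma=\Z_n\times\prod_\rho\Z_{p_\rho}$ is cyclic of odd order. Denote its unit vectors by $\iota$ and $\eps_\rho$. To an arc $\rho\to\rho'$ of $H$, assign the step $\eps_{\rho'}-\eps_\rho$ if $\rho'\ne o$, and the step $\iota+\eps_o-\eps_\rho$ if $\rho'=o$. We identify arcs with their steps. Let $B$ consist of all arcs and $h=\eps_*$. Let $z=\eps_{\#^3}-\eps_{\#^1}$. Let $D$ consist of the following elements and their negatives:
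\begin{enumerate}[label=(D\arabic*),nosep]
\item\label{d1} all differences of two distinct steps;
\item\label{d2} the sum of every multiset of two or three steps that is not the arc set of a directed path in $H$, except for the two-element multisets containing $h$;
\item\label{d3} $\ell\iota+\eps_{\tau^4}-\eps_{\sigma^2}$ for every rule $(\sigma,\tau,\ell)$;
\item\label{d4} the generator $\iota+\sum_\rho\eps_\rho$.
\end{enumerate}

\textbf{Labels.}
The \emph{label} of an element of $\Gamma$ is its component in $\prod_\rho\Z_{p_\rho}$. All labels compared below have entries between $-3$ and $3$. As $p_\rho\ge7$, we may compare them as integer vectors. Call a label \emph{simple} if it has the form $\eps_{\rho'}-\eps_\rho$ with $\rho,\rho'\in V(H)$, possibly equal. We use two facts.

First, the labels of any five or fewer distinct steps are linearly independent, since the undirected graph underlying $H$ has no cycle of length less than six. Second, a sum of two or three steps has a simple label only if these steps are the arcs of a directed path. Indeed, $h$ cannot occur in such a sum. The arcs then form an integer flow that decomposes into at most one directed path and some directed cycles, and $H$ has no directed cycle with at most three arcs.

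A difference of two arcs has a simple label only if the arcs share their head or their tail, which must then be $o$. Hence the elements of $D$ with a simple label are, up to sign, those in \ref{d3} and the elements
\begin{equation}\label{eq:conflict}
 \eps_{\rho'}-\eps_\rho,\quad\text{where $\rho,\rho'$ are two distinct successors or two distinct predecessors of $o$.}
\end{equation}

\textbf{The conditions \ref{s1}--\ref{s4}.}
The element $0$, the arcs, $z$ and their negatives have distinct simple labels. None of these labels occurs, up to sign, in \ref{d3} or \eqref{eq:conflict}. To deal with $h$, we list the elements of $D$ whose $*$-coordinate is $1$ or $2$. They are \ref{d4} and elements of the forms
\[
 h-b',\qquad h+b'+b'',\qquad 2h+b'\qquad\text{with arcs }b',b''.
\]
The element \ref{d4} has more than three nonzero label entries. By this and linear independence, none of the listed elements equals $h$, $2h$, or $h+b$ for an arc $b$. Also, no sum $h+b$ with $b\in B$ lies in $\{0,\pm z\}\cup B\cup-B$. This proves \ref{s1} and \ref{s4}. Condition \ref{s2} follows from linear independence and \ref{d1}, and \ref{s3} follows from \ref{d4}.

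\textbf{Words give cycles.}
For a word $s\in\Sigma^{\Z_n}$, let
\[
 C_s=\{\,i\iota+\eps_\rho\mid i\in\Z_n,\ \rho\text{ lies on the petal of }s_i\,\}.
\]
Traversing the petals of $s_0,\dots,s_{n-1}$ in turn arranges $C_s$ as a cycle of steps. If $s$ has $\mu$ markers, then $|C_s|=6n+\mu$ and $N_z(C_s)=\mu$. All differences in $C_s$ have simple labels. The differences \eqref{eq:conflict} do not occur, since each position carries one letter. A difference \ref{d3} occurs if and only if $s$ violates the corresponding rule. So $C_s$ is free if and only if $s$ is legal.

\textbf{Free cycles give words.}
Let $C$ be a free cycle. No sum of one, two or three steps is zero, so $C$ has length at least four. Sums of two or three consecutive steps are differences in $C$, and thus do not lie in $D$. By \ref{d2}, any three consecutive steps are, in some order, the arcs of a directed path in $H$. In particular, $h$ does not occur. By \ref{d2} again, any two consecutive steps also form a directed path in some order.

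The first and last arc of a path with three arcs do not form a path. Hence any three consecutive steps traverse their path either forwards or backwards. Overlapping triples have the same direction, since two arcs form a path in at most one order. Passing from $C$ to $-C$ reverses the sequence of steps, so we may assume that the direction is forwards.

The steps of $C$ then form a closed walk in $H$, which is a sequence of petals. Translate $C$ so that one of these petals starts at $\eps_o$. After $i$ complete petals, the cycle is at $i\iota+\eps_o$, and it visits no other element with label $\eps_o$. It therefore first returns to its start after exactly $n$ petals. Thus every free cycle equals $C_s$ for a legal word $s$, up to translation and negation. These operations preserve the length and the number of $z$-pairs.

It follows that an odd free cycle contains an odd number of $z$-pairs, so the step system is guarded. Moreover, an odd free cycle with exactly one $z$-pair exists if and only if the rule system has a solution of length $n$. By Proposition~\ref{prop:facet}, the associated inequality is valid, and it induces a facet of either polytope exactly in this case.

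\textbf{Dependence on $q$.}
Carry out the definitions of $B$, $D$, $z$, $K$, $A$, $X$ and $Y$ with $\Z^d$ in place of $\Z_n$. Here $\iota$ is the first unit vector of $\Z^d$, and for an offset $\ell=\sum_j\alpha_jt_j$, the term $\ell\iota$ is replaced by $(\alpha_1,\dots,\alpha_d)$. Choose the primes $p_j$ different from the primes $p_\rho$, and let $M$ be the product of all of them. This yields finite subsets of $\Z^d\times\Z_M$ that do not depend on $q$. The integer coordinates are at most $3$ in absolute value on $D$, and at most $6$ on all the sets.

Put $n=20Mt_d(q)+1$, which is odd and coprime to $M$, and put $k=Mn$. The map $(i,y)\mapsto Mi+ny$ is an isomorphism $\Z_n\times\Z_M\to\Z_k$. Consider the homomorphism
\begin{equation}\label{eq:evaluation}
 \Z^d\times\Z_M\to\Z_k,\qquad(\alpha,y)\mapsto M\sum_j\alpha_jt_j(q)+ny .
\end{equation}
If $\alpha\ne0$ and all $|\alpha_j|\le12$, the growth condition on the $t_j$ gives $0<|\sum_j\alpha_jt_j(q)|<13\,t_d(q)<n$. So for every $q\ge2$, the map \eqref{eq:evaluation} is injective on the elements whose integer coordinates are at most $6$ in absolute value. It therefore maps our sets bijectively onto the sets constructed above for this $q$.

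Choose one element from each pair of opposite elements in $A\cup X\cup Y\cup B\cup-B\cup\{\pm z\}$. By \eqref{eq:evaluation}, its image is given by an integer polynomial in $q$ of degree at most $\deg t_d$. These polynomials, the corresponding coefficients, and $\beta=k-1$ form the required family. \qed

\subsection{Proof of Lemma~\ref{lem:tableau}}\label{app:tableau}
The letters are $\#$ and pairs consisting of a \emph{phase} in $\{1,\dots,6\}$ and a triple in $\Delta^3$. We call the first entry of the triple the \emph{symbol} of the letter. We admit only the symbol $\vert$ in phases $1$ and $5$, only $\triangleright$ in phase $2$, only $\bullet$ in phase $3$, and only $0$ and $1$ in phase $4$. The rules forbid all pairs of letters that violate one of the following requirements.
\begin{enumerate}[label=(R\arabic*),nosep]
\item\label{r1} For two consecutive letters other than $\#$, the phase does not decrease, and the last two entries of the first triple are the first two entries of the second.
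\item\label{r2} The letters at offsets $1$, $2$, $3$, $U+2$, $U+3$, $W$, $W+1$, $W+2$ from a marker have phases $1$, $2$, $3$, $3$, $4$, $4$, $5$, $6$, respectively. The letter at offset $W^2+2$ has a symbol in $F$.
\item\label{r3} If a letter with triple $t$ is followed at offset $W+1$ by a letter of phase $6$, then the latter has the symbol $\varphi(t)$.
\end{enumerate}

Consider a solution, rotated so that its only marker is at position $0$. Let $a_i$ be the symbol at position $i$, for $1\le i<n$. By \ref{r1} and \ref{r2}, the phases $1,\dots,6$ occupy the intervals
\[
 \{1\},\quad\{2\},\quad[3,U+2],\quad[U+3,W],\quad\{W+1\},\quad[W+2,n-1].
\]
So $a_1\cdots a_{W+1}$ has the form required in \eqref{eq:tableau}. By \ref{r1}, the triple at position $i\le n-3$ is $(a_i,a_{i+1},a_{i+2})$. By \ref{r3}, the recurrence in \eqref{eq:tableau} holds up to index $n-1$. By \ref{r2}, $a_{W^2+2}\in F$. Hence $(U,W)$ is accepted.

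Conversely, let $(a_i)$ satisfy \eqref{eq:tableau} and $a_{W^2+2}\in F$. Put the marker at position $0$. For $1\le i<n$, give position $i$ the phase listed above and the triple $(a_i,a_{i+1},a_{i+2})$. Then \ref{r1} and \ref{r2} hold. So does \ref{r3}, since an offset $W+1$ that wraps around ends at one of the positions $0,\dots,W$, none of which has phase $6$. \qed

\subsection{Proof of Lemma~\ref{lem:schemes}}\label{app:schemes}
\textbf{The vertices form a regular language.}
Write $\ell_j=\lambda_jq+\mu_j$. For a node $i+sq$ with $0\le s<m$, write $s+\lambda_j=tm+s'$ with $0\le s'<m$. Then
\[
 (i+sq)+\ell_j\equiv(i+\mu_j-tm_0)+s'q\pmod k .
\]
The $m_0$ additional nodes are covered by this formula with $s=m-1$ and $q\le i<q+m_0$. So, for large $q$, an edge of the support graph either joins columns at bounded distance, or joins a column near the beginning to a column near the end. In both cases its ends are given by a rule that does not depend on $q$, when columns near the end are counted from the last one.

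A binary vector is a vertex of the support polytope if and only if no edge of value $0$ has its ends joined by a path of edges of value $1$. By the above, this is a monadic second-order property of the encoding word. Every such property defines a regular language, and an automaton for it can be computed \cite{buchi60}. We thus obtain a deterministic finite automaton that accepts exactly the encodings of vertices for all $q$ above a computable bound. Delete all states that lie on no accepting path.

\textbf{The roots form a regular language.}
Write $\beta=\beta_1q+\beta_0$. Let the weight of a letter be its contribution to the left-hand side of \eqref{eq:family}, minus $\beta_1$. By validity, every accepted word has weight at most $\beta_0$, with equality exactly for roots. The automaton therefore has no cycle of positive weight. So the maximum weight $\pi(p)$ of a path from the initial state to a state $p$ is finite and computable, and $\pi(p)\le\beta_0$ for accepting states.

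An accepted word has weight $\beta_0$ if and only if it ends in a state with $\pi(p)=\beta_0$ and each transition $p\to p'$ on its path has weight $\pi(p')-\pi(p)$. Keep only these transitions and these accepting states. The resulting automaton accepts exactly the roots, for large $q$. Let $N$ be its number of states, and let $P=N!$.

\textbf{A spanning set.}
Whenever there is a path of length $i$ from the initial state to $p$, fix one and denote its word by $\alpha(p,i)$. Likewise, let $\omega(p,i)$ be the word of a fixed path of length $i$ from $p$ to an accepting state. Let a root be encoded by $\sigma_0\cdots\sigma_{q-1}$, with state sequence $p_0,\dots,p_q$. Write $[y]$ for the vector encoded by a word $y$. Since each letter determines its own block of coordinates, we have the telescoping identity
\[
 [\sigma_0\cdots\sigma_{q-1}]=\sum_{i=0}^{q-1}\bigl[\alpha(p_i,i)\,\sigma_i\,\omega(p_{i+1},q-i-1)\bigr]-\sum_{i=1}^{q-1}\bigl[\alpha(p_i,i)\,\omega(p_i,q-i)\bigr].
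\]
All words on the right are accepted. It remains to choose $\alpha$ and $\omega$ so that these words lie in finitely many schemes of accepted words.

For each state $p$ and each residue modulo $P$, take a shortest path from the initial state to $p$ whose length is at least $N$ and has this residue, if one exists. It contains a closed subpath of length between $1$ and $N$, and this length divides $P$. Repeating the subpath gives words $y\gamma^sy'$ with $|\gamma|=P$ and $s\ge0$ that lead to $p$. They cover all attainable lengths $i\ge N$ with this residue, and we take them as the $\alpha(p,i)$. Choose the $\omega(p,i)$ in the same way.

For $q>2N$, at least one of the two factors $\alpha$ and $\omega$ in each word on the right has length at least $N$. If both do, the word lies in a scheme of the required form. If only one does, we take $\gamma_1=\gamma_2$ and let $y_1$ be empty. Finitely many schemes arise, they can be computed, and all their words are accepted. \qed

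\end{document}
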